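# Shapes with a prescribed contact pressure in 3D contact problems with Coulomb friction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A homogeneous isotropic linearly elastic body rests on a flat rectangular support and obeys the static Coulomb law, which is neither discretized nor regularized. We prescribe a Hölder continuous contact pressure, vanishing at the rim of the support, and a compatible $C^{1,\beta}$ clearance. The friction coefficient is arbitrary. The clearance is assumed small, and so are the loads, the pressure and the resulting slip bound relative to the shear modulus.

We prove that exactly one Lipschitz shape of small height and slope has an equilibrium with this pressure and clearance. It is the limit of successive approximations whose rate does not depend on the mesh. An analogous result holds for smooth bodies in finite elasticity under small loads. We do not claim that the designed body has only one equilibrium.

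## 1. Introduction

The reference body is a bounded Lipschitz domain $\Omega_0\subset\{x_3>0\}$. It has a constant isotropic elasticity tensor $\mathbb C$ with Poisson ratio $\nu\in(-1,\frac12)$. The unit of stress is chosen so that the shear modulus equals $1-\nu/2$. We write $x=(x',x_3)$ and $u=(u_\tau,u_3)$.

Let $\omega\Subset\omega'\Subset\omega''$ be axis-parallel rectangles centred at $0$, with $\omega'\Subset2\omega$. We assume that $\Omega_0$ contains the box $\omega''\times(0,2)$. The boundary has the following parts:

- $\Gamma_u$ … clamped, of positive area;
- $\Gamma_p$ … loaded by tractions $P\in L^2$;
- $\Gamma_c$ … facing the rigid support $\omega\times\{0\}$.

The parts $\Gamma_u$ and $\Gamma_p$ lie at a positive distance from the box. The rest of the boundary is free.

The **design variable** is a Lipschitz function $\alpha$ on $\omega$, whose graph is $\Gamma_c$. It is blended into the surrounding boundary by a fixed rule. Given a function $a$ on $Q=\omega\times(0,1)$, continue it across each lateral side $x_i=l$ by
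$$a(l+s)=3a(l-s)-2a(l-2s).$$
Then multiply by a fixed $\chi\in C_c^\infty(\omega'\times(-1,1))$ equal to $1$ on $\omega\times\{0\}$, and call the result $\mathcal Ea$. Its trace on $x_3=0$ depends only on the trace $\alpha$ of $a$ and is denoted by $\mathcal E\alpha$. The body $\Omega(\alpha)$ arises from $\Omega_0$ by replacing the bottom of the box with the graph of $\mathcal E\alpha$. Traces on $\Gamma_c$ are regarded as functions on $\omega$.

The **state variable** is a pair $(u,\lambda)$. The displacement $u\in H^1(\Omega(\alpha))^3$ vanishes on $\Gamma_u$. The pressure $\lambda$, taken per unit area of the support, is a nonnegative continuous functional on $H^{1/2}(\omega)$. For a target pressure $p$ we study the problem
$$
\begin{array}{ll}\text{minimize}&\|\lambda-p\|^2_{L^2(\omega)}\\ \text{subject to}&(u,\lambda)\in S(\alpha),\\ &\alpha\in U_{ad}=\{\|\alpha\|_{W^{1,\infty}(\omega)}\le\delta_0\}.\end{array}\tag{1}
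$$
Here $S(\alpha)$ is the set of **equilibria**, defined by
$$
\begin{gathered}
\int_{\Omega(\alpha)}\mathbb C\nabla u:\nabla(v-u)+\mathcal F\langle\lambda,|v_\tau|-|u_\tau|\rangle\ge\int_{\Gamma_p}P\cdot(v-u)+\langle\lambda,v_3-u_3\rangle,\\
u_3+\alpha\ge0\ \text{ on }\omega,\qquad\langle\lambda,u_3+\alpha\rangle=0.
\end{gathered}\tag{2}
$$
The inequality is required for all $v\in H^1(\Omega(\alpha))^3$ vanishing on $\Gamma_u$. The constant $\mathcal F\ge0$ is the friction coefficient, and $u_3+\alpha$ is the **clearance**.

**Earlier work.** Beremlijski, Haslinger, Kočvara, Kučera and Outrata [1] solve a finite element version of such a problem by implicit programming and a bundle method; see [2] for a recent development. This approach needs a single-valued $S$, and the classical bound on $\mathcal F$ that guarantees it tends to zero with the mesh size [3]. The approach yields stationary points and does not tell whether the target can be reached. Without discretization, the classical existence theory for (2) assumes small $\mathcal F$ [4], and recent shape sensitivity analysis treats given friction [5, 6]. Nearly constant pressures were obtained by shape optimization in [7].

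If the dependence of the domain on $\alpha$ is ignored, one may apply the target pressure as a load and read the profile off the displacement. Without friction this recipe goes back at least to [8]. In (2) it becomes a free boundary problem, because the boundary is a component of the solution and is only as regular as the solution. One therefore needs a class of strains, contained in $L^\infty$, that the friction problem preserves.

Hölder continuity of the gradient is known for frictionless contact [9, 10] and for a scalar analogue of given friction [11]. With friction, however, no Hölder estimate is uniform in the slip bound (see Section 3). Our main tool is an estimate in a weaker norm that is uniform and linear. Its proof borrows three ideas:

- summing mean oscillations, as in [12];
- following polynomial approximations from scale to scale, as in [13];
- weighted positivity for elliptic systems, as in [14].

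**Outline:**

(i) The implicit programming approach reversed

(ii) Solution of the design problem

(iii) Estimation of strains (regularity analysis)

(iv) An example with finite deformations

We write $A\lesssim B$ for $A\le CB$. Unless stated otherwise, constants depend only on the geometry, on $\nu$ and on the exponent $\beta$ below. They never depend on $\mathcal F$.

## 2. The implicit programming approach reversed

Implicit programming expresses the state through the shape. We express the shape through the pressure. Fix $\beta\in(0,1)$ and assume that

- $p\in C^\beta(\bar\omega)$, $p\ge0$, and $p=0$ on $\partial\omega$;
- $\gamma\in C^{1,\beta}(\bar\omega)$, $\gamma\ge0$, and $p\gamma=0$.

The size of the data is
$$\eta=(1+\mathcal F)\|p\|_{C^\beta}+\|\gamma\|_{C^{1,\beta}}+\|P\|_{L^2}.$$

**Theorem 1.** *There are $\delta_0,\eta_0,C>0$ such that the following holds for every $\mathcal F\ge0$ and all data with $\eta\le\eta_0$.*

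*(a) There is exactly one $\alpha^*\in U_{ad}$ for which $\Omega(\alpha^*)$ has an equilibrium with pressure $p$ and clearance $\gamma$. It satisfies $\|\alpha^*\|_{W^{1,\infty}}\le C\eta$.*

*(b) Let $\alpha\in U_{ad}$, and let $(u,\lambda)\in S(\alpha)$ be any equilibrium with $\lambda\in L^2(\omega)$. Denote its clearance by $\tilde\gamma$. Then*
$$
\|\alpha-\alpha^*\|_{H^{1/2}(\omega)}\le C(1+\mathcal F)\|\lambda-p\|_{L^2}+C\min\Big\{\|\tilde\gamma-\gamma\|_{H^{1/2}},\ |\{\tilde\gamma\ne\gamma\}|^{1/2}\Big\}.\tag{3}
$$

In particular, $\alpha^*\in H^{1/2}$ is a Lipschitz function of $(p,\gamma)\in L^2\times H^{1/2}$ on this set of data.

**Corollary 2.** *Let $p>0$ a.e. in $\omega$, $\gamma=0$ and $\eta\le\eta_0$. Then (1) has exactly one global solution, and its optimal value is zero. The shapes of every minimizing sequence converge to $\alpha^*$ in $H^{1/2}(\omega)$.*

*Proof.* The value zero is attained by (a). For a feasible point with $\lambda\in L^2$, complementarity gives $\lambda=0$ a.e. on $\mathcal Z=\{\tilde\gamma\neq0\}$. Hence $\int_{\mathcal Z}p^2\le\|\lambda-p\|^2_{L^2}$. So $|\mathcal Z|\to0$ along minimizing sequences, and (3) applies. Given $\alpha^*$ and $p$, the displacement minimizes a strictly convex functional and is therefore unique. ∎

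*Remark.* A volume constraint can be built into the blending. Choose $\chi_1\in C_c^\infty(\omega'\times(-1,1))$ vanishing on $\omega\times\{0\}$, with $\int\chi_1(x',0)\,dx'=1$, and subtract $\chi_1\int\mathcal E\alpha\,dx'$ from $\mathcal Ea$. All bodies then have the same volume, and the proofs are unchanged.

*Remark.* The proofs also apply to bodies periodic in $x'$. Then $\omega$ is a flat torus and $\mathcal E$ is a cut-off in $x_3$. There is no rim, so $p$ may be a small positive constant.

## 3. Solution of the design problem

### 3.1. Successive approximations

Let $a\in W^{1,\infty}(Q)$ have trace $\alpha$, and let $|\nabla\mathcal Ea|\le\delta<\frac12$. Then $\Theta_a=\mathrm{id}+(\mathcal Ea)e_3$ is a bi-Lipschitz map of $\Omega_0$ onto $\Omega(\alpha)$. It is the identity outside $Q'=\omega'\times(0,1)$. It transforms the elastic form into $\int_{\Omega_0}\mathbb A(\nabla\mathcal Ea)\nabla u:\nabla v$, where
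$$\mathbb A(\xi)M:M'=(1+\xi_3)\,\mathbb C(MZ):(M'Z),\qquad Z=(I+e_3\otimes\xi)^{-1}.$$
The function $\mathbb A$ is smooth and $\mathbb A(0)=\mathbb C$.

Let $V=\{v\in H^1(\Omega_0)^3:v=0\text{ on }\Gamma_u\}$, with the energy norm $\|\cdot\|$ of $\mathbb C$. By Korn's inequality this norm is equivalent to the $H^1$ norm. Regard $\gamma$ as a function on $Q$ independent of $x_3$. Let $\pi$ be the projection of vectors or matrices onto the ball of radius $\delta$. Put
$$
N(u)=\big(\mathbb A(\pi\nabla\mathcal E(\gamma-u_3))-\mathbb C\big)\,\pi\nabla u,
$$
$$
j(v)=\int_\omega\mathcal Fp\,|v_\tau|,\qquad \ell(v)=\int_{\Gamma_p}P\cdot v+\int_\omega pv_3 .
$$
Then $N(u)$ vanishes outside $Q'$, $N(0)=0$, and
$$\|N(u)-N(v)\|_{L^2}\lesssim\delta\|u-v\|.$$

Let $V_h\subset V$ be any closed subspace, for instance a finite element space or $V$ itself. The method reads as follows.

1° Put $u^0=0$ and $n=0$.

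2° Let $u^{n+1}=\mathcal Tu^n$ minimize $\frac12\|v\|^2+\int_{\Omega_0}N(u^n):\nabla v+j(v)-\ell(v)$ over $V_h$.

3° Put $\alpha^{n+1}=(\gamma-u_3^{n+1})|_\omega$, increase $n$ by one and return to 2°.

Each step is a convex problem with given friction, always with the same stiffness operator. Its solution is a nonexpansive function of the load. We fix $\delta$ so small that $N:V\to V'$, and hence $\mathcal T$, has Lipschitz constant at most $\frac12$. We also require that coefficients $\mathbb A(\xi(x))$ with $|\xi|\le\delta$ give uniformly coercive forms on $V$.

The iterates then converge to the unique solution $u_h\in V_h$ of the strongly monotone inequality
$$
\int_{\Omega_0}(\mathbb C\nabla u_h+N(u_h)):\nabla(v-u_h)+j(v)-j(u_h)\ge\ell(v-u_h)\qquad\forall v\in V_h.\tag{4}
$$
Taking $v=0$ shows that $\|u_h\|\lesssim\eta$. For $V_h=V$ we denote the solution by $u^*$.

**Theorem 3.** *Under the assumptions of Theorem 1, $\alpha^*=(\gamma-u_3^*)|_\omega$. With $C$ independent of $V_h$ and $\mathcal F$,*
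$$
\|\alpha^n-\alpha^*\|_{H^{1/2}}\le C2^{-n}\eta+C\inf_{v\in V_h}\Big(\|u^*-v\|+\big(\eta\|u^*-v\|_{L^1(\omega)}\big)^{1/2}\Big).
$$

The difficult point in both theorems is to show that the truncation $\pi$ is inactive at $u^*$.

### 3.2. A norm for the strains

Let $D$ be a bounded Lipschitz domain and $\Sigma\subset\bar D$ a compact set. Put
$$
\operatorname{osc}(f;x,r)=r^{-3/2}\inf_c\|f-c\|_{L^2(D\cap B(x,r))},
$$
$$
\|f\|_{X(\Sigma)}=\|f\|_{L^2(D)}+\sup_{x\in\Sigma}\int_0^1\operatorname{osc}(f;x,r)\frac{dr}r .
$$
Replacing the integral by a sum over a geometric sequence of radii gives an equivalent norm. We use the following properties.

**(X1)** By telescoping, the quadratic means of $f$ over $D\cap B(x,r)$, for $x\in\Sigma$ and $r\le1$, are $\lesssim\|f\|_{X(\Sigma)}$. The same bound holds for $|f|$ a.e. on $\Sigma$.

**(X2)** One has
$$\operatorname{osc}(f_1f_2)\lesssim\|f_1\|_\infty\operatorname{osc}f_2+|\text{mean of }f_2|\operatorname{osc}f_1 .$$
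Composition with a Lipschitz map multiplies oscillations by at most its Lipschitz constant. Hölder norms dominate the $X$ norm.

**(X3)** If $|x-\hat x|\le r$, then $\operatorname{osc}(f;x,r)\lesssim\operatorname{osc}(f;\hat x,2r)$. Hence $\|f\|_{X(\bar D)}\lesssim\|f\|_{X(\Sigma)}$ if $f$ vanishes outside $\Sigma$.

**(X4)** By Fatou's lemma, the norm is lower semicontinuous under $L^2$ convergence.

**(X5)** $\|\nabla\mathcal Ea\|_{X(\bar\Omega_0)}\lesssim\|a\|_{L^2(Q)}+\|\nabla a\|_{X(\bar Q)}$, where the last norm is taken with $D=Q$.

To verify (X5), consider one reflection and a ball $B(x,r)$. If the ball does not cross the mirror plane, the oscillation of the extended gradient is controlled by oscillations of $\nabla a$ with radius $2r$, at $x$ or at its two images. If the ball crosses the plane, the oscillation is $\lesssim\operatorname{osc}(\nabla a;\hat x,4r)$, where $\hat x$ is the projection of $x$ onto the plane. This holds because the reflection reproduces affine functions. Now integrate in $r$, and use (X1) and (X2) for the cut-off.

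**Proposition 4.** *Let $D\subset\{x_3>0\}$, and let $\partial D$ be of class $C^{1,\beta}$ in an open set $O\supset\Sigma$. Let $\partial D\cap O$ be the union of two disjoint relatively open sets $\Gamma^0$ and $\Gamma^1$. Let $q\in C^\beta(\Gamma^1)^3$, and let $0\le g\in C^\beta(\Gamma^1)$ vanish off the plane $x_3=0$. Suppose that $u\in H^1(D)^3$ vanishes on $\Gamma^0$ and satisfies*
$$
\int_D(\mathbb C\nabla u+R):\nabla\varphi=\int_{\Gamma^1}(q\cdot\varphi-t\cdot\varphi_\tau),\qquad t\in g\,\partial|u_\tau|\ \text{ a.e.},
$$
*for all $\varphi\in H^1(D)^3$ that are compactly supported in $O$ and vanish on $\Gamma^0$. Then*
$$
\|\nabla u\|_{X(\Sigma)}\lesssim\|\nabla u\|_{L^2(D)}+\|R\|_{X(\bar D)}+\|q\|_{C^\beta}+\|g\|_{C^\beta}.\tag{5}
$$

No lower bound on $g$ is assumed. The proof occupies Section 4.

*Remark.* The left side of (5) cannot be replaced by a Hölder norm. On a half ball take $R=0$, $q=0$ and a constant $g>0$. On the hemisphere prescribe the values of $(x_1,x_2,-\frac{2\nu}{1-\nu}x_3)$. As $g\to0$, the solutions tend to this field in $H^1$. A Hölder estimate would give $C^1$ convergence near $0$, so $u_\tau$ would have a nondegenerate zero. The traction $gu_\tau/|u_\tau|$ is discontinuous at such a zero, which is a contradiction.

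### 3.3. Proof of Theorems 1 and 3

*Existence.* Take $V_h=V$, $D=\Omega_0$, $\Sigma=\bar Q'$ and $O=\omega''\times(-1,2)$. Put $|||u|||=\|u\|+\|\nabla u\|_{X(\Sigma)}$. By (X1)–(X3) and (X5),
$$\|N(u)\|_{X(\bar\Omega_0)}\lesssim(\eta+|||u|||)\,|||u|||.$$

Extend $p$ by zero. The optimality condition of step 2° has the form required in Proposition 4, with $R=N(u^n)$, $q=pe_3$ and $g=\mathcal Fp$. Together with the energy estimate, (5) gives
$$|||u^{n+1}|||\le C_0\eta+C_0(\eta+|||u^n|||)\,|||u^n|||.$$
For small $\eta_0$, induction yields $|||u^n|||\le2C_0\eta$. By (X4) the same bound holds for $u^*$.

Put $a^*=\gamma-u^*_3$ on $Q$, and let $\alpha^*$ be its trace. By (X1) and (X5),
$$\|\nabla u^*\|_{L^\infty(Q')}+\|\nabla\mathcal Ea^*\|_{L^\infty}+\|\alpha^*\|_{W^{1,\infty}}\lesssim\eta.\tag{6}$$
For small $\eta_0$ we therefore have
$$\mathbb C\nabla u^*+N(u^*)=\mathbb A(\nabla\mathcal Ea^*)\nabla u^*\quad\text{in }\Omega_0.$$
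Thus $\Theta_{a^*}$ transforms (4) into the inequality in (2) on $\Omega(\alpha^*)$, with $\lambda=p$. The clearance is $\gamma\ge0$, and $p\gamma=0$. So we have found an equilibrium.

*Stability and uniqueness.* Let $\mathcal L$ be a linear lifting of traces that is bounded from $H^{1/2}(\omega)$ to $H^1(Q)$ and from $W^{1,\infty}(\omega)$ to $W^{1,\infty}(Q)$. For example, extend to $\mathbb R^2$ and mollify at scale $x_3$. For $\alpha\in U_{ad}$ put $a=a^*+\mathcal L(\alpha-\alpha^*)$. Choose first $\delta_0$ and then $\eta_0$ so small that $|\nabla\mathcal Ea|\le\delta$ and $\alpha^*\in U_{ad}$.

Transport the equilibrium in (b) to $\Omega_0$ by $\Theta_a$. Test its inequality with $u^*$, test (4) with $u$, and add. With $w=u-u^*$ we obtain
$$
\int\mathbb A(\nabla\mathcal Ea)\nabla w:\nabla w\le\int\big(\mathbb A(\nabla\mathcal Ea^*)-\mathbb A(\nabla\mathcal Ea)\big)\nabla u^*:\nabla w+(1+\mathcal F)\int_\omega|\lambda-p||w|.
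$$
By (6), this implies
$$\|w\|\lesssim\eta\|\alpha-\alpha^*\|_{H^{1/2}}+(1+\mathcal F)\|\lambda-p\|_{L^2}.\tag{7}$$

On $\omega$ we have $\alpha-\alpha^*=\tilde\gamma-\gamma-w_3$. Therefore
$$\|\alpha-\alpha^*\|_{H^{1/2}}\lesssim\|w\|+\|\tilde\gamma-\gamma\|_{H^{1/2}}.$$

For the second bound let $\mathcal Z=\{\tilde\gamma\ne\gamma\}$. Off $\mathcal Z$ we have $\alpha-\alpha^*=-w_3$. Moreover $\|\alpha-\alpha^*\|_{W^{1,\infty}}\le2\delta_0$. So pairs with a point in $\mathcal Z$ contribute at most $C\int_{\mathcal Z}\int_\omega|x-y|^{-1}\,dy\,dx\lesssim|\mathcal Z|$ to the Gagliardo integral of $\alpha-\alpha^*$. Hence also
$$\|\alpha-\alpha^*\|_{H^{1/2}}\lesssim\|w\|+|\mathcal Z|^{1/2}.$$
Insert (7) into both bounds and absorb the term with $\eta$. This proves (3), which contains the uniqueness in (a).

*Approximation.* We use Falk's classical argument. Let $\mathcal A:V\to V'$ be the operator in (4). Then $\langle\mathcal Au^*,\varphi\rangle=\ell(\varphi)-\int_\omega t\cdot\varphi_\tau$ with $t\in\mathcal Fp\,\partial|u^*_\tau|$. Since $\int t\cdot u_{h\tau}\le j(u_h)$, inequality (4) gives, for $v\in V_h$,
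$$\langle\mathcal Au^*-\mathcal Au_h,v-u_h\rangle\le j(v)-\int_\omega t\cdot v_\tau\le2\eta\|u^*-v\|_{L^1(\omega)}.$$
Consequently
$$\tfrac12\|u^*-u_h\|^2\le\tfrac32\|u^*-u_h\|\|u^*-v\|+2\eta\|u^*-v\|_{L^1(\omega)}.$$
Combine this with $\|u^n-u_h\|\lesssim2^{-n}\eta$ and take traces. ∎

## 4. Estimation of strains (regularity analysis)

Let $B_r=\{|x|<r,\ x_3>0\}$, and let $\Gamma_r$ be its flat face. We first treat a constant slip bound $g\ge0$:
$$
\int_{B_1}(\mathbb C\nabla u+R):\nabla\varphi=-\int_{\Gamma_1}t\cdot\varphi_\tau,\qquad t\in g\,\partial|u_\tau|.\tag{8}
$$
Here $R\in L^2$, and $\varphi\in H^1(B_1)^3$ is any field vanishing on the hemisphere.

Put $r_k=\theta^k$, where $\theta\in(0,\frac14]$ is fixed in Lemma 6. Let $l_k$ be the affine field with the same mean and mean gradient as $u$ on $B_{r_k}$. Write its tangential part on the plane as $c_k+A_kx'$. Define
$$
E_k=\operatorname{osc}(\nabla u;0,r_k),\quad\varepsilon_k=\operatorname{osc}(R;0,r_k),\quad z_k=\frac{|c_k|}{r_k},\quad n_k=r_k^{-3}\int_{\Gamma_{r_k}}|u_\tau|.
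$$
The Poincaré and trace inequalities, with equivalence of norms on affine functions, give
$$
\begin{gathered}
\|u-l_k\|_{L^2(\Gamma_{r_k})}\lesssim r_k^2E_k,\qquad|A_{k+1}-A_k|+r_k^{-1}|c_{k+1}-c_k|\lesssim E_k,\\
|A_k|+z_k\lesssim n_k+E_k,\qquad n_k\lesssim|A_k|+z_k+E_k.
\end{gathered}\tag{9}
$$

**Proposition 5.** *Every solution of (8) satisfies, for all $K$,*
$$\sum_{k\le K}E_k\lesssim\|\nabla u\|_{L^2(B_1)}+g+\sum_{k\le K}\varepsilon_k .$$

The proof shows that whenever friction keeps the strain oscillating over many scales, a suitable norm of $A_k$ must decrease.

### 4.1. One scale

**Lemma 6.** *There is $\theta\in(0,\frac14]$ such that $E_{k+1}\le\frac12E_k+C(\varepsilon_k+d)$ for each of the following choices of $d$:*

*(a) any state: $d=r_k^{-1}\|t-c\|_{L^2(\Gamma_{r_k})}$ with $c\in\mathbb R^2$ arbitrary, and in particular $d=g$;*

*(b) sliding: $d=g(|A_k|+E_k)/z_k$, if $z_k>0$;*

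*(c) sticking: $d=n_k$.*

*The first choice in (a) holds for any $t\in L^2$, without the friction law.*

*Proof.* Rescaling $u$ to $u(r_k\,\cdot)/r_k$, we may take $k=0$. Consider solutions $w$ of the homogeneous Lamé system in $B_1$ with one of the following conditions on $\Gamma_1$:

- constant traction;
- $w_\tau=0$ and constant normal traction;
- $w=0$.

Linear elliptic theory, applied after subtracting an affine solution, gives $\sup_{B_{1/2}}|\nabla^2w|\lesssim\operatorname{osc}(\nabla w;0,1)$. The same holds in a full ball. Fix $\theta$ so that $\operatorname{osc}(\nabla w;0,\theta)\le\frac14\operatorname{osc}(\nabla w;0,1)$ in all these cases. Let $\bar R$ be the mean of $R$.

(a) Let $v$ vanish on the hemisphere and solve the linear equation in (8) with data $R-\bar R$ and $t-c$. Then $\|\nabla v\|_{L^2}\lesssim\varepsilon_0+\|t-c\|_{L^2}$. The field $u-v$ is a homogeneous solution with constant traction, and the claim follows.

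(b) Apply (a) with $c=gc_0/|c_0|$. The friction law gives $|t-c|\le2g|u_\tau-c_0|/|c_0|$, also where $u_\tau=0$. Now use (9).

(c) Since always $E_1\le\theta^{-3/2}E_0$, it suffices to show that $E_1\le E_0/2$ whenever $(n_0+\varepsilon_0)/E_0$ is small enough. Suppose not. Then there are solutions $u^i$, with slip bounds $g^i$, such that $E_0=1$, $E_1>\frac12$ and $n_0+\varepsilon_0\to0$.

Put $w^i=u^i-l_0+(c_0+A_0x',0)$. By (9) these fields are bounded in $H^1$, and $w^i_\tau=u^i_\tau$ on $\Gamma_1$. A constant stress acts on test fields as a constant traction. So there are constants $\bar t^i$ and $q^i$ with
$$
\int_{B_1}\mathbb C\nabla w^i:\nabla\varphi=\int_{\Gamma_1}\big((\bar t^i-t^i)\cdot\varphi_\tau+q^i\varphi_3\big)-\int_{B_1}(R^i-\bar R^i):\nabla\varphi .
$$
Let $\psi$ be a cut-off function equal to $1$ on $B_{1/2}$. Testing with $\psi^2$ times a unit vector gives $|q^i|\le C$ and $|\bar t^i|\le g^i+C$.

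Along a subsequence $w^i\rightharpoonup w$, where $w$ is a homogeneous solution with $w_\tau=0$ and constant normal traction on $\Gamma_1$. Test with $\psi^2(w^i-w)$. Because $(\bar t^i-t^i)\cdot u^i_\tau\le C|u^i_\tau|$, the right side is at most $o(1)$. Korn's inequality now gives $w^i\to w$ in $H^1(B_{1/2})$. Hence $\limsup E_1\le\frac14$, a contradiction. ∎

### 4.2. A weighted inequality on the half-space

In this subsection the plane $x_3=0$ is identified with the complex plane, and $x=e^{s+i\vartheta}$. We write $f_k(s)$ for the $k$th Fourier coefficient of $f$ in $\vartheta$.

By Cerruti's formula [15, §3.6], a tangential load $f$ on the half-space produces the tangential surface displacement $G*f$, where
$$
G(x)f=\frac1{2\pi|x|}\Big(f+b\frac{x^2}{|x|^2}\bar f\Big),\qquad b=\frac\nu{2-\nu}.
$$
The range $-1<\nu<\frac12$ is exactly the range $3|b|<1$. Put
$$\mathcal Gf=(G*f)(0)-G*f .$$
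For a real linear map $Ax=A'x+A''\bar x$ define the norm
$$|A|_b^2=\frac{(\operatorname{Re}A')^2}{1-b}+\frac{(\operatorname{Im}A')^2}{1+b}+|A''|^2.$$

**Lemma 7.** *Let $f$ vanish outside the ring $\mathcal R=\{\rho\le|x|\le1\}$. Suppose that $|f|\le\Lambda$, $|f_0|\le1$ and $|f_3|\le1$. Let $u=A_+x+\mathcal Gf$ and $A_-=\nabla u(0)$. Then*
$$|u-A_-x|\lesssim\Lambda|x|^2/\rho\quad(|x|\le\rho),\qquad|u-A_+x|\lesssim\Lambda\quad(|x|\ge1),\tag{10}$$
$$
\int_{\mathcal R}\frac{u\cdot f-3|b||u|}{|x|^3}\,dx\le2\pi\big(|A_+|_b^2-|A_-|_b^2\big)+C(\Lambda+|A_+|+|A_-|).\tag{11}
$$
*The constants do not depend on $\rho$.*

*Proof.* The bounds (10) follow from $|\nabla^iG(x)|\lesssim|x|^{-1-i}$ and Taylor's formula. Mollification in $s$ and Fejér summation in $\vartheta$ preserve the bounds on $f$. So for (11) we may assume that $f$ is smooth and has finitely many modes.

Put $U=u/|x|$. Then
$$\frac1{2\pi}\int\frac{u\cdot f}{|x|^3}\,dx=\sum_k\operatorname{Re}\int_{\mathbb R}U_k\bar f_k\,ds.\tag{12}$$
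The derivatives $U_k'$ decay exponentially at both ends, and so does $U_k$ for $k\ne\pm1$. As $s\to\pm\infty$, the pair $(U_1,U_{-1})$ tends to $(A'_\pm,A''_\pm)$. For $y\ne0$ we put $\hat U_k(y)=\widehat{U_k'}(y)/(iy)$.

*Step 1: the multipliers.* For $-1<\operatorname{Re}\zeta<0$, convolution with $(2\pi|x|)^{-1}$ maps $|x|^{\zeta-1}e^{ik\vartheta}$ to $m_k|x|^\zeta e^{ik\vartheta}$, where
$$
m_k=m_{-k}=\frac{\Gamma(\frac{k-\zeta}2)\,\Gamma(\frac{k+1+\zeta}2)}{2\,\Gamma(\frac{k+2+\zeta}2)\,\Gamma(\frac{k+1-\zeta}2)}\qquad(k\ge0).
$$
This is the classical formula for the Riesz potential of a homogeneous function; see [16, Ch. IV, §4].

The second kernel in $G$ satisfies $\partial(x^2|x|^{-3})=-\bar\partial|x|^{-1}$. Hence convolution with $x^2/(2\pi|x|^3)$ maps $|x|^{\zeta-1}e^{ij\vartheta}$ to $\sigma_jm_j|x|^\zeta e^{i(j+2)\vartheta}$, where
$$\sigma_j=\frac{j-\zeta}{j+2+\zeta}.$$

By homogeneity, $|x|\,\partial_sU=\mathcal G(\partial_sf)$. This function is $O(|x|^2)$ at zero and bounded at infinity. Its Mellin transform thus converges for $0<\operatorname{Re}\zeta<2$, and there it is the meromorphic continuation of the transform of $-G*\partial_sf$. From now on $\zeta=1+iy$. We obtain
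$$-\hat U_k=m_k\hat f_k+b\,\sigma_{k-2}m_{k-2}\,\widehat{\overline{f_{2-k}}}.\tag{13}$$
Replacing $y$ by $-y$ conjugates the multipliers, so they commute with conjugation of functions of $s$.

*Step 2: their moduli and arguments.* The functional equation of $\Gamma$ gives, for $k\ge0$,
$$
|m_k|=\frac{|k+iy|}{|k-1+iy|\,|k+1+iy|},\qquad m_km_{k+1}=\frac1{(k-1-iy)(k+2+iy)}.\tag{14}
$$
Let $y>0$ and $\Delta_n=\arg(n+iy)-\arg(n+1+iy)>0$. These numbers decrease for $n\ge0$, and $\Delta_{-1}=\Delta_0$. By (14),
$$\arg m_k+\arg m_{k+1}=\Delta_{k-1}+\Delta_k+\Delta_{k+1}\pmod{2\pi}.$$
Stirling's formula gives $km_k\to1$. These two facts determine the arguments:
$$\arg m_k=\Delta_{k-1}+\sum_{i\ge0}(-1)^i\Delta_{k+1+i}\in[0,\Delta_{k-1}+\Delta_{k+1}].$$
Now $\Delta_0+\Delta_1\le\pi/2$, and $\Delta_1+\Delta_2=\arctan y-\arctan(y/3)\le\pi/6$. Hence, for all $y\ne0$,
$$\operatorname{Re}m_0\ge0,\qquad\operatorname{Re}m_1\ge0,\qquad\operatorname{Re}m_k\ge\tfrac{\sqrt3}2|m_k|\quad(k\ge2).\tag{15}$$

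Define $\kappa_0$ and $\kappa_1$ by
$$\hat\kappa_0=\frac2{(1-iy)(2+iy)},\qquad\hat\kappa_1=\frac4{(1-iy)(4-iy)}.$$
Each is a convolution of two one-sided exponential probability densities. From (14) we get $|m_2|^{-1}\ge\frac32$ and
$$|m_3|\,|\hat\kappa_1|^{-2}=\tfrac1{16}|m_2|^{-1}|1+iy||4+iy|\ge\tfrac38 .$$
With (15) and $b^2<\frac19$ this gives
$$\operatorname{Re}m_2^{-1}\ge1,\qquad(1-b^2)\operatorname{Re}m_3\ge\tfrac14|\hat\kappa_1|^2.\tag{16}$$

Finally, $m_1^{-1}=-2iy+y^2\mu(y)$ with $\mu$ smooth and bounded, and $\operatorname{Re}\mu\ge0$ by (15). From here on we drop the hats and let multipliers act as operators. For the functions $Y$ below, $Y'$ and $m_1^{-1}Y=-2Y'-(\mu Y')'$ decay exponentially. Integration by parts then gives
$$-\operatorname{Re}\int\bar Y\,m_1^{-1}Y\,ds\le|Y(+\infty)|^2-|Y(-\infty)|^2.\tag{17}$$

*Step 3: the terms of (12).* For $k=1$, relation (13) reads $f_1-b\bar f_1=-m_1^{-1}U_1$. Apply (17) to $\operatorname{Re}U_1$ and $\operatorname{Im}U_1$. The term $k=1$ is then at most the part of $|A_+|_b^2-|A_-|_b^2$ that involves $A'_\pm$.

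The other modes form pairs $\{j+2,-j\}$ with $j\ge0$. Put
$$\Phi=U_{j+2},\quad\phi=f_{j+2},\quad\Psi=\overline{U_{-j}},\quad\psi=\overline{f_{-j}}.$$
The pair contributes $I_j=\operatorname{Re}\int(\Phi\bar\phi+\Psi\bar\psi)\,ds$. By (13) and (14),
$$
-\Phi=m_{j+2}\phi+b\sigma_jm_j\psi,\qquad-\Psi=m_j\psi+b\sigma_j^{-1}m_{j+2}\phi,\qquad\frac{m_{j+2}}{m_j}=\sigma_j\frac{j+2+iy}{j-iy}.
$$

**Case $j\ge2$.** Put $\varkappa=|\sigma_j||m_j/m_{j+2}|^{1/2}$. Then
$$\varkappa^2=\frac{|j-1-iy|\,|j-iy|}{|j+3+iy|\,|j+2+iy|}\in\Big[\frac1{10},1\Big].$$
At each frequency, the diagonal terms of $-I_j$ are at least $\sqrt3\,|m_jm_{j+2}|^{1/2}|\phi||\psi|$, by (15). The mixed terms have modulus at most $|b|(\varkappa+\varkappa^{-1})|m_jm_{j+2}|^{1/2}|\phi||\psi|$. Since $11/(3\sqrt{10})<\sqrt3$, we get $I_j\le0$.

**Case $j=0$.** Solving for $\phi$ and $\Psi$ gives
$$\phi=-m_2^{-1}\Phi+b\frac{iy}{2+iy}\psi,\qquad\Psi=-(1-b^2)m_0\psi-b\frac{3+iy}{1+iy}\Phi .$$
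The mixed terms of $I_0$ add up to $-3b\operatorname{Re}\int\Phi\,\overline{\kappa_0*\psi}\,ds$, and $|\kappa_0*\psi|\le1$. By (15) and (16),
$$I_0\le\int\big(3|b||U_2|-|U_2|^2\big)\,ds.$$

**Case $j=1$.** Solving for $\psi$ and $\Phi$ gives
$$\psi=-m_1^{-1}\Psi-b\frac{3+iy}{1-iy}\phi,\qquad\Phi=-(1-b^2)m_3\phi-b\frac{iy}{4+iy}\Psi .$$
These are identities between functions, because the derivatives agree and all terms vanish at infinity. The two rational multipliers are convolutions with finite measures, so they may be moved from one factor to the other. The mixed terms of $I_1$ add up to $-3b\operatorname{Re}\int\Psi\,\overline{\kappa_1*\phi}\,ds$. Put $W=|\kappa_1*f_3|\le1$. By (16) and (17),
$$I_1\le|A''_+|^2-|A''_-|^2+\int\big(3|b||U_{-1}|W-\tfrac14W^2\big)\,ds.$$

*Step 4: the sum.* Let $n(s)$ be the angular mean of $|U|$. Then $|U_2|\le n$ and $|U_{-1}|\le n$. Also $|U_2|^2+\frac14W^2\ge|U_2|W\ge3|b||U_2|W$. So the last two integrands have a sum of at most
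$$3|b|\big(|U_2|+nW-|U_2|W\big)=3|b|\big(n-(n-|U_2|)(1-W)\big)\le3|b|\,n.$$
We use this bound for $\log\rho\le s\le0$.

Outside that interval we bound the sum by $|U_2|+nW$. There $W$ decays exponentially with the distance from the interval. By (10), the corresponding integral is $\lesssim\Lambda+|A_+|+|A_-|$. This proves (11). ∎

### 4.3. Many scales

**Lemma 8.** *Let $u$ solve (8) with $g=1$, and let $J\ge1$. Suppose that $\sum_{j\le J}\varepsilon_j\le1$ and that $E_j+z_j\le\Lambda$ for $0\le j\le J$. Put $M=1+\max_{j\le J}|A_j|_b$. Then*
$$c\sum_{j\le J}n_j\le|A_0|_b^2-|A_J|_b^2+CM,$$
*where $c,C>0$ may depend on $\Lambda$ but not on $J$.*

*Proof.* Put $\rho=r_J$ and $\mathcal R=\{\rho\le|x|\le1\}$. Let $v$ be the finite energy solution in the half-space with tangential load $-t1_{\mathcal R}$. Then $\|\nabla v\|_{L^2}\lesssim1$, and on the plane $v_\tau=v_\tau(0)+\mathcal G(t1_{\mathcal R})$.

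The field $w=u-v$ solves the linear equation in (8) with $t1_{\Gamma_\rho}$ in place of $t$. Denote its quantities by $E_j^w$, $c_j^w$, $A_j^w$. Lemma 6(a) gives
$$E^w_{j+1}\le\tfrac12E^w_j+C(\varepsilon_j+\rho/r_j),\qquad\text{so}\qquad\sum_{j\le J}E_j^w\lesssim1.$$
By (9), $|c_j^w-c^w_J|\lesssim r_j\sum_{j\le i<J}\theta^{i-j}E^w_i$. Therefore
$$
\sum_{j<J}|A^w_{j+1}-A^w_j|+\sum_{j\le J}r_j^{-3}\int_{\Gamma_{r_j}}|w_\tau-c^w_J-A^w_jx|\lesssim1.\tag{18}
$$

We reproduce the drift of $A_j^w$ by an additional load. Let $\phi(s)$ be smooth and supported in $(-\log2,0)$, with integral $2$. For $h=\phi(s)(h'e^{i\vartheta}+h''e^{-i\vartheta})$, differentiation of $G$ shows that $\nabla\mathcal Gh(0)$ is the map
$$x\mapsto-(h'-b\overline{h'})x-h''\bar x .$$
So for every real linear map $A$ there is such a load $h_A$, linear in $A$, with $\nabla\mathcal Gh_A(0)=A$. By (10),
$$\int_{\mathbb R^2}\big|\mathcal Gh_A-1_{\{|x|<\theta\}}Ax\big|\,|x|^{-3}dx\lesssim|A|.\tag{19}$$

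Put
$$h=\sum_{j<J}h_{A^w_{j+1}-A^w_j}(\cdot/r_j),\qquad f=t1_{\mathcal R}+h,\qquad\tilde u=A_0^wx+\mathcal Gf.$$
The load $f$ is supported in $\mathcal R$, and $|f|\lesssim1$. Since $h$ has only the modes $\pm1$, we have $|f_0|,|f_3|\le1$. Let $\tilde c=c_J^w+v_\tau(0)$. Estimate (18) and the rescalings of (19) give
$$\int_{\Gamma_1}\frac{|u_\tau-\tilde u-\tilde c|}{\max(|x|,\rho)^3}\,dx\lesssim1.$$

In $L^1(\Gamma_\rho)$, the field $u_\tau$ is within $C\rho^3$ of $c_J+A_Jx$. By (10), $\tilde u$ is within $C\rho^3$ of $\nabla\tilde u(0)x$. Since $|c_J|\le\Lambda\rho$, it follows that $|\tilde c|\lesssim\rho$ and $|\nabla\tilde u(0)-A_J|\lesssim1$. Also $|A_0^w-A_0|\lesssim1$. Consequently
$$
\int_{\mathcal R}\frac{|u_\tau-\tilde u|}{|x|^3}\lesssim1,\qquad\int_{\mathcal R}\frac{|\tilde u||h|}{|x|^3}\lesssim\sum_{j<J}|A^w_{j+1}-A^w_j|(1+n_j)\lesssim M.
$$

Apply (11) to $\tilde u$ and use $t\cdot u_\tau=|u_\tau|$. We obtain
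$$(1-3|b|)\int_{\mathcal R}\frac{|u_\tau|}{|x|^3}\le2\pi\big(|A_0|_b^2-|A_J|_b^2\big)+CM.$$
It remains to note that $\sum_{j\le J}n_j\lesssim\int_{\mathcal R}|u_\tau||x|^{-3}+n_J$ and $n_J\lesssim M$. ∎

*Proof of Proposition 5.* For $g=0$ use Lemma 6(a). Otherwise divide $u$, $R$ and $t$ by $g$, so that $g=1$. Put
$$H=1+\|\nabla u\|_{L^2}+\sum_{k\le K}\varepsilon_k .$$
Lemma 6(a) gives $E_k\le C+\tilde e_k$ with $\tilde e_k\ge0$ and $\sum_{k\le K}\tilde e_k\lesssim H$. In particular $E_k\lesssim H$.

By (9), $|\theta z_{k+1}-z_k|\lesssim E_k$. So there is $C_1\ge1$ such that $z_k>C_1H$ implies $z_{k+1}\ge2z_k$. Let $K_1$ be the first $k\le K$ with $z_k>C_1H$, or $K+1$ if there is none.

*The scales $k<K_1$.* Iterating backwards from $K_1-1$ gives
$$z_k\le\theta^{K_1-1-k}C_1H+C\sum_{k\le j<K_1}\theta^{j-k}E_j.$$
Hence there is a constant $C_2$ such that the numbers
$$e_k=\varepsilon_k+(E_k+z_k-C_2)^+$$
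satisfy $\sum_{k<K_1}e_k\lesssim H$.

Put $d_k=\min(1,n_k)$, and let $L$ be a large constant. Divide $\{0,\dots,K_1-1\}$ into consecutive blocks. A block ends as soon as its sum of $d_k$ reaches $L$, or its sum of $e_k$ reaches $1$, or the indices run out. Call it *good* if $\sum d_k\ge L$ and $\sum e_k<1$. At most $CH$ blocks are not good.

Let $[k,l]$ be a good block. It has at least $L$ elements. After rescaling, Lemma 8 applies to it with $\Lambda=C_2+1$. We claim that
$$\sum_{j=k}^ln_j\gtrsim\sqrt L\,M,$$
with a constant independent of $L$. In the block, (9) gives $|A_{j+1}-A_j|\le C$ and $n_j\ge c|A_j|-C$. Let $C_3$ be a sufficiently large constant.

- If $M>C_3\sqrt L$, at least $\sqrt L$ indices next to a maximizer of $|A_j|_b$ have $n_j\gtrsim M$.
- If $M\le C_3\sqrt L$, the claim follows from $\sum n_j\ge L$.

Lemma 8 now gives $|A_k|_b^2-|A_l|_b^2\ge(c\sqrt L-C)M$. We also have $|A_k|_b+|A_l|_b\le2M$ and $|A_{l+1}-A_l|\le C$. So we can fix $L$ such that
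$$|A_{l+1}|_b\le|A_k|_b-1\qquad\text{for every good block }[k,l].$$

For any other block, (9) and Lemma 6(a),(c) give
$$|A_{l+1}-A_k|\lesssim\sum_{j=k}^lE_j\lesssim E_k+\sum_{j=k}^l(d_j+\varepsilon_j)\lesssim1+\sum_{j=k}^le_j.$$
So these blocks increase $|A|_b$ by at most $CH$ in total. Since $|A_0|_b\lesssim H$, there are at most $CH$ good blocks.

Each block has $\sum d_k\le L+1$, so $\sum_{k<K_1}d_k\lesssim H$. By Lemma 6 and (9), $\sum_{k\le K_1}E_k\lesssim H$ and $|A_{K_1}|\lesssim H$.

*The scales $K_1\le k\le K$.* Here $z_k\ge2^{k-K_1}H$, while $|A_k|+E_k\lesssim(1+k-K_1)H$. Thus $\sum(|A_k|+E_k)/z_k\lesssim1$. Lemma 6(b) completes the proof. ∎

*Proof of Proposition 4.* Let $\Lambda$ be the right side of (5). Fix a compact neighbourhood of $\Sigma$ in $O$, and let $\hat x\in\Gamma^1$ belong to it.

If $g(\hat x)>0$, then $\hat x$ lies on the plane $x_3=0$, and this plane is tangent to $\partial D$ at $\hat x$. If $g(\hat x)=0$, then $|t|\le\Lambda|x-\hat x|^\beta$ and the direction of $t$ plays no role. In that case we rotate the coordinates to make the tangent plane horizontal, which leaves $\mathbb C$ unchanged.

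Move $\hat x$ to $0$ and flatten the boundary by a vertical shift. The gradient of this change of variables is $I+O(|x|^\beta)$. Write $t=t_0+O(\Lambda|x|^\beta)$ with $t_0\in g(\hat x)\partial|u_\tau|$. Any boundary load $f(x')$ can be moved into $R$, because
$$\int_{B_r}(f\otimes e_3):\nabla\varphi=-\int_{\Gamma_r}f\cdot\varphi .$$
On a half ball of small radius $r_*$ we thus obtain (8), with traction $t_0$ and with $R$ replaced by
$$R+\text{const}+O\big(|x|^\beta(\Lambda+|\nabla u|)\big).$$

At the radii $r_*\theta^k$ this gives
$$
\varepsilon_k\lesssim\operatorname{osc}(R;\hat x,2r_*\theta^k)+(r_*\theta^k)^\beta\Big(r_*^{-3/2}\Lambda+\sum_{j\le k}E_j\Big).
$$
Insert this into Proposition 5. For a fixed small $r_*$, the finite sum of the $E_j$ is absorbed on the left. Letting $K\to\infty$ gives $\sum_kE_k\lesssim\Lambda$. The quadratic means of $\nabla u$ on these half balls are then $\lesssim\Lambda$ too. So undoing the change of variables adds only summable terms, and
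$$\int_0^1\operatorname{osc}(\nabla u;\hat x,r)\frac{dr}r\lesssim\Lambda.$$

At points of $\Gamma^0$, and in interior balls, the proof of Lemma 6(a) gives $E_{k+1}\le\frac12E_k+C\varepsilon_k$ directly. So the same bound holds on $\Gamma^0$.

Finally let $x\in\Sigma$ be an interior point at distance $d$ from $\partial D$. If $d$ exceeds a fixed small constant, the interior iteration suffices. Otherwise the radii $r\ge d$ are controlled through (X3) by a nearest boundary point. The radii $r<d$ are controlled by the interior iteration started on $B(x,d)$, where the quadratic mean of $\nabla u$ is already known to be $\lesssim\Lambda$. ∎

## 5. An example with finite deformations

Proposition 4 also allows us to drop the linearization of the kinematics. We use the inverse deformation formulation of Shield [17], in which the loaded body is given and the stress-free body is sought.

Let the loaded body be a bounded $C^{1,\beta}$ domain $D\subset\{x_3>0\}$. Its boundary consists of two disjoint closed surfaces: $\Gamma^0$, bonded to a rigid core, and $\Gamma^1$, which may touch the rigid plane $x_3=0$. Assume that

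- $p\in C^\beta(\Gamma^1)$ is nonnegative and vanishes off the plane;
- $P\in C^\beta(\Gamma^1)^3$ vanishes on the plane;
- the particle at $x\in D$ comes from $x-u(x)$ and carries the Cauchy stress $\mathbb S(\nabla u(x))$, where $\mathbb S$ is $C^1$ near $0$, $\mathbb S(0)=0$ and $\mathbb S'(0)=\mathbb C$.

The last assumption covers homogeneous isotropic elastic materials with a $C^1$ response and a natural state with positive definite moduli. Nonpenetration and complementarity hold by the choice of $D$ and $p$. Equilibrium with pressure $p$ and Coulomb friction means that
$$
\int_D\mathbb S(\nabla u):\nabla(v-u)+\int_{\Gamma^1}\mathcal Fp\,(|v_\tau|-|u_\tau|)\ge\int_{\Gamma^1}(P+pe_3)\cdot(v-u)\tag{20}
$$
for all $v\in H^1(D)^3$ vanishing on $\Gamma^0$.

**Theorem 9.** *There are $\delta,\eta_0>0$, depending only on $D$, $\Gamma^0$, $\mathbb S$ and $\beta$, with the following property. Let $\mathcal F\ge0$ and*
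$$\eta:=(1+\mathcal F)\|p\|_{C^\beta}+\|P\|_{C^\beta}\le\eta_0 .$$
*Then (20) has exactly one solution with $u=0$ on $\Gamma^0$ and $\|\nabla u\|_\infty\le\delta$. The map $\mathrm{id}-u$ is bi-Lipschitz. Thus the stress-free body $(\mathrm{id}-u)(D)$ has an equilibrium with shape $D$ and contact pressure $p$.*

*Proof.* Put $N(u)=\mathbb S(\pi\nabla u)-\mathbb C\pi\nabla u$. As a function of $\nabla u$, it has a Lipschitz constant that tends to zero with $\delta$. Define $\mathcal T$ as in step 2° of Section 3.1, with the friction term and the load of (20). For small $\delta$ it is a contraction in the energy norm.

By (X2) and Proposition 4 with $\Sigma=\bar D$, after decreasing $\delta$ we have
$$\|\nabla\mathcal Tu\|_{X(\bar D)}\le\tfrac12\|\nabla u\|_{X(\bar D)}+C\eta .$$
Iterate from $u=0$. By (X4) and (X1), the fixed point satisfies $\|\nabla u\|_\infty\le C\eta\le\delta$. It therefore solves (20).

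Conversely, every solution with $\|\nabla u\|_\infty\le\delta$ is a fixed point of $\mathcal T$. Finally, the Lipschitz constant of $u$ on $\bar D$ is at most $C\delta<1$. ∎

## 6. Open questions

1) For which targets is the constructed equilibrium the only equilibrium of $\Omega(\alpha^*)$?

2) What happens for large data, or for pressures that stay positive up to an edge of the body?

3) Which anisotropic materials admit an inequality like (11)?
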